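# Computing the Newton-step from polylogarithmically many Hessian-vector products: hidden sums of bounded width and overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accumulating the Hessian of a function of $N$ variables takes $N$ Hessian-vector products in general. We show that $\operatorname{polylog}N$ products suffice for sums in which every term has a computational graph of bounded tree-width and every variable occurs in boundedly many terms. Such a sum can have a dense Hessian, and can force width $\Omega(N)$ on every one of its computational graphs. The algorithm is randomized, works in exact arithmetic, and is told nothing about the terms except the two bounds. It uses $N^2\operatorname{polylog}N$ further operations, after which one dense solve gives the Newton-step. More generally, it recovers any matrix covered by unknown submatrices of bounded rank, provided each row and column meets polylogarithmically many of them.

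## 1. Introduction

A Newton-step is ordinarily found by accumulating the Hessian and then solving a linear system. If $f:\mathbb R^N\to\mathbb R$ takes $T$ operations to evaluate, *Automatic Differentiation* (AD) supplies a Hessian-vector product in $O(T)$ (Pearlmutter, 1994). Accumulation therefore costs $O(NT)$. The solve costs $O(N^\omega)$, where $\omega>2$ is any admissible exponent for matrix multiplication. For expensive objectives, accumulation dominates.

Structure can remove this cost. Sparse Hessians can be recovered from few products (Powell & Toint, 1979; Musco & Ramesh, 2026). So can hierarchical matrices whose cluster tree is given (Lin et al., 2011; Halikias & Townsend, 2022; Yesypenko, 2026), and there are heuristics that choose a tree from matrix entries (Yu et al., 2017). Srinivasan & Todorov (2021) bypass the Hessian when they are given a narrow tree-decomposition of the computational graph, and Rahimi (2026) does so for deep, narrow networks.

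Small tree-width, however, does not survive the addition of objectives. A sum of a few control problems can have a Hessian that is neither sparse nor of low rank across any balanced cut. Srinivasan & Todorov leave objectives of large tree-width to future work. Amsel et al. (2025) give query bounds for arbitrary finite families of matrices, but their algorithm enumerates the family.

Here we recover the Hessians of such sums exactly, without finding the terms or their graphs. For bounded width and overlap the cost is $(T+N^2)\operatorname{polylog}N$. Up to logarithmic factors, this is the cost of evaluating $f$ once and writing down the answer. The method treats accumulation as a *prediction* problem: an estimate with few wrong entries lets us read many rows and columns cheaply, and these train an estimate with half as many wrong entries.

## 2. Problem setup

### 2.1 Computational graph

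We use the graphs of Srinivasan & Todorov (2021). Each node $v$ of a directed acyclic graph carries a vector $\mathtt X_v$. The parentless nodes hold the decision variables, and the objective is
$$\sum_v l_v(\mathtt X_{v\cup\operatorname{pa}(v)}),\qquad \mathtt X_v\leftarrow\Phi_v(\mathtt X_{\operatorname{pa}(v)})\ \text{ for every other node},$$
where all $l_v,\Phi_v$ are $C^2$. We call $v\cup\operatorname{pa}(v)$ a *family*. The graph has *width* at most $\tau$ if it has a tree-decomposition in which every family lies in a bag and the states in every bag have total dimension at most $\tau$.

**Definition 1.** An objective is *$(\tau,r)$-separable* at $x$ if, near $x$,
$$f=\sum_e f_e(x_{V_e}),$$
where each $f_e$ has a computational graph of width at most $\tau$, and each coordinate belongs to at most $r$ of the sets $V_e$.

The number of terms and the sizes of their graphs are unrestricted. A single term gives the setting of Srinivasan & Todorov. Terms with few variables give partial separability (Griewank & Toint, 1982) with bounded overlap.

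NOTATION. $A[P,J]$ is the submatrix on rows $P$ and columns $J$, and $\langle X,Y\rangle=\operatorname{tr}X^{\mathtt T}Y$. Field operations, equality tests and draws of random indices have unit cost. We assume $N\ge4$.

### 2.2 Motivation

Let $r$ dynamical systems of bounded state dimension share $N$ scalar controls, and let system $e$ consume them in its own order $\sigma_e$:
$$f(u)=\sum_{e=1}^r\sum_{i=1}^{N} l^e_i\big(x^e_i,u_{\sigma_e(i)}\big),\qquad x^e_{i+1}\leftarrow \mathtt f^e_i\big(x^e_i,u_{\sigma_e(i)}\big). \tag{1}$$
This objective is $(O(1),r)$-separable, and each of its $r$ terms can have a dense Hessian.

Rewriting the program need not make (1) narrow. A bipartite cubic expander is a union of three matchings, so three chains suffice to express $c\sum_{ij}(u_i-u_j)^2$, summed over its edges. Every partition with both sides of size at least $N/3$ is crossed by an induced matching of size $\Omega(N)$. The corresponding Hessian block therefore has rank $\Omega(N)$. For all but finitely many $c$, this remains true after adding a fourth chain with a dense Hessian. By Lemma 1 in Appendix A, every computational graph of the resulting function has width $\Omega(N)$.

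## 3. Graph-free Newton

Our main result needs only products with the Hessian, so it applies to any program for $f$.

**Theorem 1 (Hessian accumulation).** *Let $f$ be $(\tau,r)$-separable at $x$. Given $N,\tau,r$ and exact products with $H=\nabla^2f(x)$, a randomized algorithm returns $H$ exactly, with probability at least $1-1/N$, within either of the following budgets.*

*(a) $\Gamma$ products and $\Gamma N^2$ further operations, where $\Gamma=(\tau\log N)^{O(\tau r^2)}$.*

*(b) $\tau(\log N)^{O(r)}$ products and $N^{O(\tau r)}$ further operations.*

*If $H$ is invertible, and the gradient and each product cost $O(T)$, then the Newton-step costs $O(\Gamma(T+N^2)+N^\omega)$.*

Neither convexity nor a bound on the condition number is assumed. The factor $\tau$ in (b) is necessary, since fewer than $\tau$ products never determine a symmetric $\tau\times\tau$ matrix (Halikias & Townsend, 2022, Lemma 2.4).

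The proof replaces tree-width by a property that does survive addition.

**Definition 2.** For integers $k,\mu\ge1$, a *$(k,\mu)$-cover* of a matrix $A$ is a family of rectangles $R_a\times C_a$ such that

1. every entry lies in some rectangle;
2. every $A[R_a,C_a]$ has rank at most $k$;
3. every row lies in at most $\mu$ of the $R_a$, and every column in at most $\mu$ of the $C_a$.

This is a version of the mosaic format of Tyrtyshnikov (1996). The index sets are arbitrary, the rectangles may overlap, and no nesting is required.

**Theorem 2 (Hessian cover).** *The Hessian of a $(\tau,r)$-separable objective has a $(2\tau r,\mu)$-cover with $\mu=(O(\log N))^{r+1}$.*

*Proof.* See Appendix A.

Algorithm 1 exploits the existence of a cover without ever constructing one. Its parameter $\Delta$ is given in Proposition 1 below.

---

**Algorithm 1: Graph-free Newton**

1. **Input:** the gradient, and products with $H$. Mark all entries of $H$ unknown.
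2. **repeat**
3. &emsp;Form $A$ by repeating the rows and columns of $H$ in proportion to their numbers of unknown entries. Set $\hat A\leftarrow0$.
4. &emsp;**for** $d=N,N/2,N/4,\dots$, while $d\ge\Delta$:
5. &emsp;&emsp;Read $O(\Delta N/d)$ random rows and columns of $A$, by sparse decoding of $A-\hat A$ on them.
6. &emsp;&emsp;Predict a new $\hat A$ with at most $d$ wrong entries per row, setting aside a few rows and columns.
7. &emsp;Decode what remains of $A-\hat A$, and mark those entries known.
8. **until** all entries are known.
9. Solve $H\,\delta x=-\nabla f$.

---

The sample doubles whenever the number of errors halves. Each row therefore has $O(\Delta)$ expected errors in the sampled columns, and every execution of Line 5 needs about the same number of products.

### 3.1 Recovery complexity

**Theorem 3 (Recovery).** *Let $A$ be an $N\times N$ matrix over a field with more than $2N$ elements, and suppose that $A$ has a $(k,\mu)$-cover. Given $N,k,\mu$ and exact products with $A$ and $A^{\mathtt T}$, a randomized algorithm returns $A$, with probability at least $1-1/N$, within either of the following budgets.*

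*(a) $(k\mu\log N)^{O(k)}$ products and $N^2(k\mu\log N)^{O(k)}$ further operations.*

*(b) $O(k\mu^2\log^6N)$ products and $N^{O(k)}$ further operations.*

*Proof.* See Appendix B.

Theorem 1 follows by substituting Theorem 2 into Theorem 3.

The main work is in Line 6. Put $n=2N$ and $\ell=\lceil c\log_2 n\rceil$, for a large absolute constant $c$. *With high probability* (w.h.p.) means with failure probability $n^{O(1)}e^{-\Omega(\ell)}$. We use only $n^{O(1)}$ such events, so $c$ can be chosen to make their total failure probability at most $1/N$.

**Proposition 1 (Prediction).** *Let $A$ have a $(k,\mu)$-cover, with row and column sets satisfying $n/4\le|R|,|C|\le n$. Let $\Delta\le d\le n$. There is an algorithm that reads at most $\Delta n/d$ independent uniform rows of $A$, and at most as many independent uniform columns, and returns $R'\subseteq R$, $C'\subseteq C$ and $\hat A$ such that*

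*(i) w.h.p. every row of $(A-\hat A)[R',C']$ has at most $d$ nonzero entries;*

*(ii) with probability at least $1/2$, both $|R\setminus R'|$ and $|C\setminus C'|$ are at most $n/\ell$.*

*Here $\Delta\ge\ell$, and one can take either (a) $\Delta=(k\mu\ell)^{O(k)}$ with $n^2\Delta^{O(1)}$ operations, or (b) $\Delta=O(k\mu^2\ell^2)$ with $n^{O(k)}$ operations.*

*Proof.* See Appendices C and D.

Inside a rectangle of rank $k$, an entry can be interpolated from $k$ pivot rows and $k$ pivot columns. One difficulty is to find pivots that lie in the same hidden rectangle. In part (a) we take them from the places where earlier predictions failed. The other difficulty is to decide which interpolant to trust at a given entry. For this we learn a kernel on the columns, shared by all rows. The kernel sees only whether predictions were right or wrong, which is why the magnitudes of the entries play no role.

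The tools come from online learning. We use the multiclass perceptron (Crammer & Singer, 2003), matrix exponential updates (Tsuda et al., 2005) with the sketching of Arora & Kale (2007), and random stopping of an online learner (Helmbold & Warmuth, 1995). Sampling violated constraints follows Clarkson (1995), and sharing a representation among rows is standard in multitask learning (Cavallanti et al., 2010). Part (b) adapts the matrix predictors of Hazan et al. (2012) and Herbster et al. (2016), which treat bounded or binary entries, to exact field values.

## 4. Special cases

### 4.1 Optimal control

For fixed $r$, Theorem 1 accumulates the Hessian of (1) with polylogarithmically many calls to a black-box second-order adjoint. The dynamics and the orders $\sigma_e$ may be unknown.

The costs may also be combined nonlinearly. If $f_1,\dots,f_r$ have width at most $\tau$ and $g$ is $C^2$, the Hessian of $g(f_1,\dots,f_r)$ is $\sum_e(\partial_eg)\nabla^2f_e$ plus a matrix of rank at most $r$. The cover of Theorem 2 then applies with rank $(2\tau+1)r$.

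### 4.2 Structured matrices

Theorem 3 applies to the matrices in Table 1 under arbitrary, unknown permutations of their rows and columns.

*Table 1. Matrices and their covers.*

| Matrix | Rank | Multiplicity |
|---|---|---|
| At most $\delta$ nonzeros in each row and column | $1$ | $O(\delta\log N)$ |
| $\mathcal H$-matrix of depth $h$, with blocks of rank at most $k$, at most $c$ per cluster | $k$ | $c(h+1)$ |
| $\exp(-\lVert s_i-s_j\rVert_1)$, with $s_i\in\mathbb R^p$ | $1$ | $(O(\log N))^p$ |
| Sum of matrices with $(k,\mu)$- and $(k',\mu')$-covers | $k+k'$ | $\mu\mu'$ |
| Their entrywise product | $kk'$ | $\mu\mu'$ |

The last two lines follow by intersecting rectangles, and the second is immediate. The third is an entrywise product of $p$ one-dimensional kernels, each of which has rank one across a median cut.

For the first line, cover the nonzeros individually. Then choose each column with probability $1/(\delta+1)$, together with all rows that vanish on the chosen columns. This rectangle contains a given zero with probability at least $1/(e(\delta+1))$, so $O(\delta\log N)$ such rectangles cover all zeros.

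## 5. Discussion

For sums of bounded width and overlap, the Hessian can be accumulated in $(T+N^2)\operatorname{polylog}N$ operations, even when every computational graph of the sum has linear width.

The result has limits. It relies on exact equality tests, and we prove nothing about rounding errors. The logarithmic exponents are far too large for practical use. There is a saving in total time only when $T$ is substantially larger than $N$, and the Newton-step still needs a dense solve. Since the class contains all symmetric systems with boundedly many nonzeros per row, a near-linear solve would also give one for those systems.

It remains open whether a near-linear circuit for multiplying by $H$ can be extracted, and whether the product count of (b) can be had in the time of (a).

## A. Hessian covers

We first use the AD recursions to bound the rank of a Hessian across a separator, and then assemble the cover of Theorem 2.

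### A.1 One term

**Lemma 1 (Balanced cut).** *Let $H$ be the Hessian of an objective of width at most $\tau$. Every set $X$ of at least two coordinates has a partition $X_1\sqcup X_2$ with $|X_1|,|X_2|\le2|X|/3$ and $\operatorname{rank}H[X_1,X_2]\le2\tau$.*

*Proof.* By duplicating bags, make the decomposition tree subcubic, and give every coordinate in $X$ its own leaf whose bag contains its node. Some tree edge has at most two thirds of these leaves on either side. This edge defines $X_1,X_2$.

Let $S$ be the intersection of the bags at the ends of the edge. The other graph nodes fall into two sides $W_1,W_2$, and no family meets both. The coordinates in $X_i$ belong to nodes of $W_i\cup S$.

Reverse-mode AD computes
$$\lambda_v=\sum_{s\in v\cup\operatorname{ch}(v)}\partial_vl_s+\sum_{s\in\operatorname{ch}(v)}(\partial_v\Phi_s)^{\mathtt T}\lambda_s .$$
Under an input perturbation $u$, the first-order changes $\delta\lambda_v$ at the inputs form $Hu$. Take $u$ supported on $X_2$, and require $\delta\mathtt X_v=\delta\lambda_v=0$ for all $v\in S$. These are at most $2\tau$ linear conditions on $u$.

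The inputs in $W_1$ are unperturbed, and the parents of a node in $W_1$ lie in $W_1\cup S$. Forward induction gives $\delta\mathtt X=0$ on $W_1$. For $v\in W_1$, the displayed recursion involves only states and adjoints in $W_1\cup S$, so backward induction gives $\delta\lambda=0$ on $W_1$. Hence $H[X_1,X_2]$ vanishes on a subspace of codimension at most $2\tau$. $\square$

Apply the lemma recursively, recording $X_1\times X_2$ and $X_2\times X_1$ at each split, and the diagonal entries at the end. This gives a $(2\tau,h)$-cover with $h=\lceil\log_{3/2}|X|\rceil+1$ of any principal submatrix $H[X,X]$.

### A.2 Proof of Theorem 2

Colour the terms independently and uniformly with $r$ colours. Let $V'$ be the set of coordinates whose terms all receive different colours.

For each colour, take the disjoint union of the graphs of its terms, each with its own copies of its inputs. Add isolated inputs for coordinates of $V'$ that do not occur. This graph has width at most $\tau$ and contains exactly one copy of each coordinate in $V'$. Thus $H[V',V']$ is a sum of $r$ matrices with $(2\tau,h)$-covers, where $h=O(\log N)$. Intersecting their rectangles gives a $(2\tau r,h^r)$-cover.

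A coordinate $i$ lies in $V'$ with probability at least $r!/r^r\ge e^{-r}$. Given any distinct colours on the terms of $i$, the remaining terms of another coordinate $j$ complete a distinct colouring for $j$ with probability at least $r!/r^r$. So each entry lies in $V'\times V'$ with probability at least $e^{-2r}$.

By a union bound, some $\lceil3e^{2r}\ln N\rceil$ colourings cover all entries. The union of their covers has multiplicity at most $\lceil3e^{2r}\ln N\rceil h^r$. $\square$

## B. Recovery from predictions

This section derives Theorem 3 from Proposition 1. Deleting or repeating rows and columns preserves a $(k,\mu)$-cover, and a product with the resulting matrix needs one product with the original.

**Lemma 2 (Sparse decoding).** *Let $B$ have at most $n$ rows and columns. With $O(b+\ell)$ products $Bx$ and $n^2(\ell\min(b,n))^{O(1)}$ operations, one can w.h.p. identify and recover exactly those rows that have at most $b$ nonzeros.*

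*Proof.* If $2b\ge n$, read every column. Otherwise fix distinct nonzero field elements $\theta_j$, and multiply by the vectors $(\theta_j^m)_j$ for $0\le m<2b$. Syndrome decoding (Massey, 1969) finds, for each row, the unique $b$-sparse vector with these $2b$ sums, if there is one. Its support is located by trying all $\theta_j$.

Check the candidates against $\ell$ products with random $0/1$ vectors. A wrong candidate passes with probability at most $2^{-\ell}$. $\square$

ONE STAGE. Suppose that $n/4\le|R|,|C|\le n$, that $\Delta\le d\le n$, and that $\hat A$ has at most $2d$ errors in each row of $R\times C$. A product with any submatrix of $A-\hat A$, or its transpose, costs one product and $O(n^2)$ operations. Put $t^*=\Delta n/d$ and $b=4\Delta\ell$.

We first remove columns with many errors. Select each row independently with probability $p=\min(1,t^*/|R|)$. W.h.p. at most $2t^*$ rows are selected, and they contain at most $4\Delta n$ errors. Using Lemma 2 on the transpose, discard the columns with more than $b$ errors in these rows. There are at most $n/\ell$ of them. By Chernoff's bound, w.h.p. every surviving column has at most $2b/p$ errors in all of $R$.

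Now consider a fresh sample of at most $t^*$ uniform rows. In each surviving column, the expected number of distinct sampled rows with an error is at most $2b$. Likewise, each row has at most $2dt^*/|C|\le8\Delta\le2b$ expected errors in a fresh sample of at most $t^*$ surviving columns. W.h.p. all these counts are at most $4b$. Lemma 2 therefore reads both samples with $O(\Delta\ell)$ products.

Apply Proposition 1 with fresh samples until (ii) holds. W.h.p. this takes at most $\ell$ attempts. The stage leaves at most $d$ errors per row, and discards at most $2n/\ell$ rows and at most $2n/\ell$ columns.

ONE PASS. Start with a matrix having between $N$ and $2N$ rows and columns, and with $\hat A=0$. Run stages for $d=N,N/2,\dots$ while $d\ge\Delta$. There are at most $\log_2n$ stages. For $\ell\ge16\log_2n$, they discard at most $N/4$ rows and $N/4$ columns in total, so the size assumptions hold throughout.

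Fewer than $2\Delta$ errors per row remain, and Lemma 2 corrects them. The pass uses $O(\Delta\ell^3)$ products.

ALL ENTRIES. Suppose that $u>0$ entries of the original matrix are unknown, $u_i$ of them in row $i$. Repeat row $i$ exactly $\lceil Nu_i/u\rceil$ times, and treat the columns in the same way. Both dimensions then lie between $N$ and $2N$. Run a pass.

The original rows that lose all their copies satisfy $\sum Nu_i/u\le N/4$, so they contain at most $u/4$ unknown entries. The same holds for columns. Thus at least half of the unknown entries are recovered, and $O(\log N)$ passes suffice.

In total we use $O(\Delta\ell^4)$ products and $O(\ell^3)$ calls to Proposition 1 and Lemma 2. The two choices of $\Delta$ give Theorem 3. $\square$

## C. Prediction in nearly quadratic time

This section proves Proposition 1(a). The cover appears only in the analysis. We say that rows $P$ *span $i$ in $a$* if $A[i,C_a]$ lies in the row space of $A[P\cap R_a,C_a]$, and use the same language for columns.

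**Lemma 3 (Interpolation).** *Let $(i,j)\in R_a\times C_a$. Suppose that $P$ spans $i$ in $a$, and $J$ spans $j$ in $a$. If $A[P',J']$ is a largest invertible submatrix of $A[P\cap R_a,J\cap C_a]$, then*
$$A_{ij}=A[i,J']\,A[P',J']^{-1}A[P',j]. \tag{2}$$
*For empty $P',J'$ the right-hand side is zero.*

*Proof.* Write $B=A[P\cap R_a,J\cap C_a]$, and let $u,v$ be the coefficient vectors expressing row $i$ and column $j$. Then $A_{ij}=u^{\mathtt T}Bv$, $A[i,J']=u^{\mathtt T}B[:,J']$ and $A[P',j]=B[P',:]v$. Since $B[P',J']$ has the rank of $B$, we have $B=B[:,J']B[P',J']^{-1}B[P',:]$. $\square$

### C.1 The predictor

Put $g=100k\mu^2$, and fix the following parameters.

| Parameter | Meaning |
|---|---|
| $\Lambda=g\ell$ | capacity of a list |
| $M=4g\ell$ | phases per run |
| $E=((M\Lambda+1)(M+1))^k$ | bound on the number of experts |
| $I=512E\mu^2\ell^2$ | steps per phase |
| $s=\lceil n\ell/d\rceil$ | column draws per step |
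| $D=\lfloor n/(MIs)\rfloor$ | runs per training row |
| $t=\lceil n\ell/D\rceil$ | training rows |
| $Z=tD$ | training runs |
| $\Pi=gZ$ | budget of completed phases |
| $\eta=n/(64\Pi\ell EI)$ | learning rate |

Take $\Delta=8MI\ell^2=(k\mu\ell)^{O(k)}$. Since $\Delta\le d\le n$, we have $D\ge1$ and $n\ell\le Z\le2n\ell$. Both $t$ and $MIs$ are at most $\Delta n/d$.

STATE. We keep a real positive semidefinite matrix $\Theta$ indexed by the columns, initially zero. For each column $j$ we also keep a list $\mathcal L_j$ of training rows, initially empty.

From $\Theta$ we compute *features* $\phi_j=S\,q(\Theta)e_j$. Here $q$ is the Taylor polynomial of $e^{x/2}$ of degree $\ell$. The matrix $S$ has $m$ rows of fresh independent entries $\pm m^{-1/2}$, where $m$ is the least square that is at least $48I\ell$. A column is *active* if $\|\phi_j\|^2\le4\ell$.

**Lemma 4 (Features).** *If $\operatorname{tr}e^\Theta\le2n$, then w.h.p. every integer vector $\alpha$ with $\|\alpha\|_1\le I$ satisfies*
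$$\tfrac14\,\alpha^{\mathtt T}e^\Theta\alpha\le\Big\|\sum_j\alpha_j\phi_j\Big\|^2\le2\,\alpha^{\mathtt T}e^\Theta\alpha .$$
*In that case at most $n/\ell$ columns are inactive.*

*Proof.* The eigenvalues of $\Theta$ lie in $[0,\ln2n]\subseteq[0,\ell/2]$. On this interval $q(x)e^{-x/2}\in[3/4,1]$, by Markov's inequality for a Poisson variable of mean $x/2$.

For fixed $v\ne0$, the ratio $\|Sv\|^2/\|v\|^2$ lies in $[1/2,3/2]$ except with probability $2e^{-m/24}$ (Achlioptas, 2003). Take a union bound over the at most $(2n+1)^I$ vectors $q(\Theta)\alpha$. Finally, the upper bound gives $\sum_j\|\phi_j\|^2\le4n$. $\square$

A RUN ON ROW $i$. The state is fixed during a run. The run starts with empty sets $P$ of rows and $J$ of columns, and performs up to $M$ *phases*.

The *experts* of a phase are indexed by the invertible submatrices $A[P',J']$ of $A[P,J]$ of order at most $k$, including the empty one. At column $j$, expert $h$ offers the value $h(j)$ given by the right-hand side of (2). Each expert has an integer vector $\alpha_h$, set to zero at the start of the phase, and a weight $w_h=\sum_j\alpha_{h,j}\phi_j$. The *score* of a value $z$ at $j$ is
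$$\sigma_j(z)=\sum_{h:\,h(j)=z}\langle w_h,\phi_j\rangle .$$
The prediction $p(j)$ maximizes the score among the offered values and a symbol $\bot$, which has score zero and is always wrong. Ties are broken by a fixed rule.

A phase repeats the following step $I$ times.

1. Draw $s$ fresh uniform columns. If $p(j)=A_{ij}$ at all the active ones, the run *succeeds* and returns $p$.
2. Otherwise let $j$ be the first active column drawn with $p(j)\ne A_{ij}$. Call it the *mistake* of this step. For every expert, add $\mathbf 1[h(j)=A_{ij}]-\mathbf 1[h(j)=p(j)]$ to $\alpha_{h,j}$.

If all $I$ steps find mistakes, the phase is *completed*. We then choose one of its steps uniformly, and call that step's mistake $j^*$ the *pick*. We add $j^*$ to $J$, and add $\mathcal L_{j^*}$ to $P$. A run that completes $M$ phases *fails*.

Throughout, $|J|\le M$ and $|P|\le M\Lambda$, so there are at most $E$ experts. A run inspects only training rows and the entries of row $i$ in at most $MIs$ drawn columns.

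TRAINING. Process $t$ independent uniform rows in turn. For each row $i$, compute fresh features and make $D$ independent runs on $i$. Then update the state:

- Set $\Theta\leftarrow\Theta+\eta X$, where $X$ is the sum of $\alpha_h\alpha_h^{\mathtt T}$ over all experts of all phases completed in these runs.
- Append $i$ once to $\mathcal L_j$, for every column $j$ picked in these runs. Empty any list that reaches length $\Lambda$.

If the total number of completed phases has now reached $\Pi$, *abort*. One row contributes at most $DM\le n\le\Pi$ phases, so the total is always below $2\Pi$.

OUTPUT. Choose a uniform index in $\{1,\dots,t\}$, and take the state and features used for that training row. Make one run on every row of $R$, using one fresh sequence of $MIs$ columns for all of them. Let $R'$ consist of the rows whose runs succeed, and $C'$ of the active columns. Let $\hat A$ hold the returned predictions, with zero in place of $\bot$. If training aborted before the chosen index, return $R'=\emptyset$.

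### C.2 Training does not abort

We show that completed phases either improve the pivots or improve the kernel, and that neither can happen too often.

The runs on one training row make at most $DMIs\le n$ draws from at least $n/4$ columns. So w.h.p. no column is drawn more than $\ell$ times for any one training row. We assume this below.

Call a mistake $j$ of a run on row $i$ *covered* if, in every rectangle containing $(i,j)$, the current $P$ spans $i$ and the current $J$ spans $j$. Call a completed phase *good* if at most $I/(4\mu)$ of its steps have uncovered mistakes, and *bad* otherwise.

**Lemma 5 (Pivots).** *W.h.p. fewer than $\Pi/2$ training phases are bad.*

*Proof.* Call a pick $j$ for row $i$ *novel* if $\mathcal L_j$ fails to span $i$ in some rectangle containing $(i,j)$. Appending $i$ then increases
$$\sum_{a:\,j\in C_a}\operatorname{rank}A[\mathcal L_j\cap R_a,C_a],$$
which is at most $k\mu$. There are fewer than $2\Pi$ appends in all, so lists are emptied at most $2\Pi/\Lambda$ times. Each append accounts for at most $\ell$ picks. The number of novel picks is therefore at most
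$$\ell k\mu\,(n+2\Pi/\Lambda)\le3k\mu Z .$$

Now consider an uncovered pick $j$ that is not novel. For some rectangle $a$ containing $(i,j)$, one of two things happens.

- $J$ does not span $j$ in $a$. Adding $j$ increases the rank of $A[R_a,J\cap C_a]$. This occurs at most $k\mu$ times in a run.
- $P$ does not span $i$ in $a$. After $\mathcal L_j$ is added, it does. This occurs at most $\mu$ times in a run.

Hence training has at most $5k\mu Z=\Pi/(20\mu)$ uncovered picks.

On the other hand, given all that precedes it, the pick of a bad phase is uncovered with probability more than $1/(4\mu)$. By Chernoff's bound, the probability that $\Pi/2$ bad phases occur and yield at most $\Pi/(16\mu)$ uncovered picks is at most $e^{-\Pi/(64\mu)}\le e^{-\ell}$. $\square$

**Lemma 6 (Kernel).** *W.h.p. $\operatorname{tr}e^\Theta\le2n$ throughout training, and fewer than $\Pi/2$ training phases are good.*

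*Proof.* At a mistake, $\sigma_j(A_{ij})\le\sigma_j(p(j))$. This includes the case where no expert offers $A_{ij}$, since its score then equals that of $\bot$. So a step increases $\sum_h\|w_h\|^2$ by at most
$$2\big(\sigma_j(A_{ij})-\sigma_j(p(j))\big)+E\|\phi_j\|^2\le4\ell E .$$
As long as Lemma 4 applies, every completed phase therefore satisfies
$$\sum_h\alpha_h^{\mathtt T}e^\Theta\alpha_h\le16\ell EI. \tag{3}$$

Each column is drawn at most $\ell$ times for a training row, and $\|\alpha_h\|_1\le I$. So the absolute row sums of $X$ are at most $\ell EI$, and the eigenvalues of $\eta X$ lie in $[0,1]$.

The Golden–Thompson inequality states that $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for symmetric $Y,Y'$ (Bhatia, 1997). Together with $e^x\le1+2x$ on $[0,1]$, it gives
$$\operatorname{tr}e^{\Theta+\eta X}\le\operatorname{tr}e^\Theta+2\eta\langle e^\Theta,X\rangle .$$
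By (3), each completed phase adds at most $32\eta\ell EI=n/(2\Pi)$. The trace starts at $|C|\le n$, and there are fewer than $2\Pi$ completed phases. By induction over the training rows, the trace stays at most $2n$ and Lemma 4 continues to apply.

Let $G=\sum_a\mathbf 1_{C_a}\mathbf 1_{C_a}^{\mathtt T}$. It is positive semidefinite with trace at most $\mu n$, so
$$\langle G,\Theta\rangle\le\mu n\ln(2n)<\mu n\ell. \tag{4}$$

Consider a good phase on row $i$. For each of the at most $\mu$ rectangles with $i\in R_a$, let $h_a$ be the expert given by a largest invertible submatrix of $A[P\cap R_a,J\cap C_a]$. Consider the sum
$$\sum_{a:\,i\in R_a}\langle\alpha_{h_a},\mathbf 1_{C_a}\rangle .$$
At a covered mistake $j$, Lemma 3 shows that $h_a(j)=A_{ij}$ for every $a$ containing $(i,j)$. There is at least one such $a$, so the sum increases by at least $1$. At an uncovered mistake it decreases by at most $\mu$. Its final value is thus at least $3I/4-I/4=I/2$. By Cauchy–Schwarz,
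$$\Big\langle G,\sum_h\alpha_h\alpha_h^{\mathtt T}\Big\rangle\ge\sum_{a:\,i\in R_a}\langle\alpha_{h_a},\mathbf 1_{C_a}\rangle^2\ge\frac{I^2}{4\mu}.$$

Bad phases contribute nonnegative amounts to $\langle G,\Theta\rangle$. So $\Pi/2$ good phases would give
$$\langle G,\Theta\rangle\ge\frac{\eta\Pi I^2}{8\mu}=\frac{nI}{512\ell E\mu}=\mu n\ell,$$
contradicting (4). $\square$

### C.3 Proof of Proposition 1(a)

By Lemmas 5 and 6, w.h.p. training completes fewer than $\Pi$ phases. It then does not abort, and fewer than $\Pi/M=Z/(4\ell)$ of its runs fail. Counting any runs lost to an abort as failures, the expected fraction of failures is at most $1/(3\ell)$.

Each training row is independent of the state and features used for it. An output run on a uniform row therefore has the same distribution as a uniformly chosen training run. Hence $\mathbb E|R\setminus R'|\le n/(3\ell)$. Markov's inequality and Lemma 4 give (ii).

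Each step tests a predictor on $s$ columns drawn independently of it. A predictor with more than $d$ errors on active columns passes with probability at most $(1-d/n)^s\le e^{-\ell}$. A union bound over the at most $nMI\le n^2$ output steps gives (i).

For the running time, $\Theta$ has at most $2\Pi I^2=n\Delta^{O(1)}$ nonzero entries. All features of one state are computed by Horner's rule in $n\Delta^{O(1)}$ operations, and one prediction costs $\Delta^{O(1)}$. Each of the $t\le n\ell$ training rows, and each of the at most $n$ output rows, therefore costs $n\Delta^{O(1)}$. $\square$

## D. Prediction from smaller samples

This section proves Proposition 1(b). We now enumerate all possible pivots, and give each expert its own kernel.

**Lemma 7 (Online prediction).** *Let the entries of a $t\times t$ matrix $B$ with a $(k,\mu)$-cover be revealed row by row, where $t,k,\mu\le n$. A deterministic algorithm predicts each entry from the earlier ones, using $n^{O(k)}$ operations in all, and makes at most $\beta t$ mistakes, where $\beta=O(k\mu^2\ell)$.*

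*Proof.* An expert is a pair $(P,J)$ of sets of at most $k$ rows and at most $k$ columns. At $(i,j)$ it keeps the rows of $P$ before $i$ and the columns of $J$ before $j$. It chooses a largest invertible submatrix on them and offers (2). This uses only revealed entries.

Assign to rectangle $a$ the expert formed by its lexicographically first row and column bases. By Lemma 3, this expert is right everywhere in the rectangle outside those rows and columns. Let $x_{ij}$ count the rectangles containing $(i,j)$ whose experts are wrong there. Then
$$\sum_{ij}x_{ij}\le ku,\qquad u:=\sum_a(|R_a|+|C_a|)\le2\mu t .$$

We use block-diagonal matrices with one block per expert. Each block is indexed by the disjoint union of the rows and columns, so the total dimension is $m\le2t(t+1)^{2k}$. Define three such matrices:

- $U$ is the sum over $a$ of $\mathbf 1_{R_a\sqcup C_a}\mathbf 1_{R_a\sqcup C_a}^{\mathtt T}$, placed in the block of the expert of $a$.
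- For a row or column $v$, the projection $Q_v$ has $e_ve_v^{\mathtt T}$ in every block.
- At entry $(i,j)$, the matrix $X_z$ has $(e_ie_j^{\mathtt T}+e_je_i^{\mathtt T})/2$ in the blocks of the experts offering $z$, and zero elsewhere.

Thus $\operatorname{tr}U=u$, $\langle U,Q_v\rangle\le\mu$ and $X_z^2\preceq(Q_i+Q_j)/4$. Also $\langle U,X_z\rangle\ge1-x_{ij}$ for $z=B_{ij}$, and $\langle U,X_z\rangle\le x_{ij}$ for other $z$.

The algorithm keeps $W=e^\Theta$, starting with $\Theta=-(\ln m)\mathtt I$, and evaluates inner products with $W$ to accuracy $1/8$. Put $\eta=1/(24\mu)$. At entry $(i,j)$ it proceeds as follows.

1. While the computed $\langle W,Q_v\rangle$ is at least $5\mu$ for some $v\in\{i,j\}$, subtract $Q_v$ from $\Theta$.
2. If some offered $z$ has computed $\langle W,X_z\rangle\ge1/2$, predict one such $z$. If it is wrong, subtract $\eta X_z$ from $\Theta$.
3. If there is no such $z$, count a mistake, and add $\eta X_{B_{ij}}$ to $\Theta$ once the entry is revealed.

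Consider $\Psi=\operatorname{tr}W-\langle U,\Theta\rangle$. Initially $\Psi=1+u\ln m$. Since $\langle U,\Theta\rangle\le u\ln\operatorname{tr}W$, we always have $\Psi\ge-u\ln u$.

By Golden–Thompson, a subtraction in Step 1 decreases $\Psi$ by at least $4\mu(1-1/e)-\mu\ge\mu$. After Step 1 we have $\langle W,Q_i\rangle,\langle W,Q_j\rangle\le6\mu$, and so $\langle W,X_z^2\rangle\le3\mu$. Using Golden–Thompson and $e^y\le1+y+y^2$ for $|y|\le1$, either kind of mistake changes $\Psi$ by at most
$$-\tfrac38\eta+3\mu\eta^2+\eta x_{ij}=-\tfrac14\eta+\eta x_{ij}.$$
The number of mistakes is therefore at most
$$4ku+96\mu(1+u\ln m+u\ln u)=O(k\mu^2t\ell).$$

The same potential bounds the number of subtractions in Step 1 by $n^{O(1)}$. Hence $\|\Theta\|\le n^{O(1)}$, and Taylor series evaluate all block exponentials to the required accuracy in $n^{O(k)}$ operations. $\square$

*Proof of Proposition 1(b).* Take $\beta\ge1$, $\Delta=50\beta\ell$ and $t=\lceil12\beta\ell n/d\rceil$. Then $2t\le\Delta n/d\le n$.

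Read $t$ independent uniform rows and $t$ independent uniform columns, and choose a uniform position $(i_0,j_0)\in\{1,\dots,t\}^2$. To predict $A_{ij}$, replace the $i_0$-th sampled row by $i$ and the $j_0$-th sampled column by $j$. Run the algorithm of Lemma 7 on the resulting matrix up to position $(i_0,j_0)$, and take its prediction, or zero if it makes none. Every earlier entry lies in a row or column that has been read.

For uniform $(i,j)$, the resulting matrix has independent uniform rows and columns, and is independent of $(i_0,j_0)$. So the prediction is wrong with probability at most $\beta/t$. The expected number of rows with more than $d/4$ errors is then at most
$$\frac{4n^2\beta}{td}\le\frac n{3\ell}.$$

Read $t$ further uniform columns, and use them to estimate the number of errors in each row. Keep the rows whose estimate is at most $d/2$, and put $C'=C$. Since $td/n\ge12\ell$, Chernoff's bound shows that w.h.p. every row with at most $d/4$ errors is kept, and every row with more than $d$ errors is discarded. This gives (i), and Markov's inequality gives (ii). $\square$
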